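# Feasibility of Reference-Adapting Iterative Learning Control Is Undecidable below a Critical Output Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reference-adapting iterative learning control (RAILC), due to Meindl et al. (2020), enforces an output bound by solving a scalar optimization problem between trials. It was left open when this problem remains solvable. For noise-free linear systems, we identify a critical value $h^*$ of the margin between the reference and the tightened output bound. It depends only on the maximum-norm convergence rate and on a bound for the initial output. If the margin exceeds $h^*$ by a term proportional to the Q-filter error bound, RAILC is feasible at all trials and converges to the usual residual error. For rational parameters, every positive margin below $h^*$, and every positive filter error bound, we construct one fixed system for which both properties are undecidable as functions of the initial input. Its number of learning trials has no computable bound, although the underlying learning law is monotonically convergent in the Euclidean and maximum norms. The plant can be any regular rational lifted plant of sufficient length. The learning matrix and the Q-filter are time-varying and non-causal, as RAILC permits.

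## 1. Introduction

Iterative Learning Control (ILC) improves the execution of a repeated task by correcting the input after each trial, see Bristow et al. (2006). A monotonically decreasing error does not prevent the output from leaving a prescribed range. Meindl et al. (2020) therefore move the reference only part of the way from the last output to the desired trajectory. The fraction is the largest one that a norm estimate certifies as safe.

This scheme, RAILC, is safe for as long as such a fraction exists. Its authors give a condition for existence at a single trial and name further existence conditions as ongoing work. They also argue that the error decreases down to a small threshold, and they observe no loss of speed in simulation. One would like to turn these findings into a test that tells, before the experiment, whether RAILC will succeed and how many trials it will need.

This paper shows how far that is possible. Above an explicit margin, increased by a term proportional to the filter error bound, a few norms guarantee success. Below that margin, no exact test exists for general lifted learning matrices and Q-filters, even if the whole system is known.

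Related work falls into two groups. The first obtains feasibility by construction. Liao-McPherson et al. (2022) optimize over a fixed tightened input set, so that one convex feasibility check covers all trials. Reference governors, see Garone et al. (2017), use a scalar interpolation similar to that of RAILC. There, the zero step remains feasible, see, e.g., Nonhoff et al. (2026). This argument fails for RAILC, because the Q-filter changes the input even when the step is zero.

The second group concerns undecidability. Piecewise-affine and saturated systems can simulate Turing machines, see Koiran et al. (1994) and Siegelmann and Sontag (1995). Global asymptotic stability is undecidable for saturated linear systems (Blondel et al., 2001), for linear plants with neural network controllers (Korda, 2022), and for linear model predictive control (Löfberg, 2026). We borrow from this literature the idea of storing a machine configuration in rational numbers. The results themselves do not cover RAILC, where the nonlinearity is prescribed and acts through one scalar. In our systems, moreover, every fixed positive value of that scalar gives a contraction.

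Section 2 fixes notation, Section 3 recalls RAILC, and Section 4 states the problem. Section 5 proves the results on both sides of the critical margin. Section 6 evaluates them for the parameters of the robot used by Meindl et al., and Section 7 concludes.

## 2. Notation

The $n$th entry of a vector $v$ is $v(n)$, and $\mathbf 1_S$ is the indicator vector of a set $S$ of samples. The maximum norm and its induced matrix norm are written $\|\cdot\|$, and their Euclidean counterparts $\|\cdot\|_2$. For a polynomial $p(t)=\sum_i p_it^i$ and a sequence $\xi_0,\xi_1,\dots$, let
$$p[\xi]_j:=\sum_i p_i\,\xi_{j+i}.$$
In particular, $(tp)[\xi]_j=p[\xi]_{j+1}$. Turing machines run on the empty input and either accept, reject, or run forever.

## 3. RAILC in a Nutshell

Consider the lifted system and update law
$$y_j=Pu_j+d,\qquad u_{j+1}=Q\big(u_j+L(r_j-y_j)\big),\qquad j\ge0,\tag{1}$$
with regular $P,L,Q\in\mathbb R^{N\times N}$. Let $r$ be the desired trajectory and $e_j:=r-y_j$. Define
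$$\bar Q:=PQP^{-1},\quad K:=PL,\quad M:=\bar Q(I-K),\quad \gamma:=\|M\|,\quad\gamma_2:=\|M\|_2 .$$
Conventional ILC uses $r_j=r$. If $\gamma<1$, its error converges at rate $\gamma$ to a residual error $e_\infty$ with
$$\|e_\infty\|\le\frac{\hat\epsilon}{1-\gamma},\qquad \hat\epsilon:=\|(I-\bar Q)(r-d)\|.$$

**Algorithm 1** (Meindl et al., 2020). Set $r_j:=y_j+a_je_j$, where $a_j$ is the largest $a\in[0,1]$ with
$$\|y_j+ae_j\|+a\gamma\|e_j\|\le y_{\max}-\bar\epsilon.\tag{2}$$

Here $y_{\max}$ is the output bound. The filter error bound $\bar\epsilon$ is meant to satisfy
$$\|(I-\bar Q)(r_j-d)\|\le\bar\epsilon.\tag{3}$$
Substituting $r_j$ into (1) gives
$$y_{j+1}-d=\bar Q\,(y_j-d+a_jKe_j),\tag{4}$$
$$e_{j+1}=(1-a_j)e_j+a_jMe_j+(I-\bar Q)(r_j-d).\tag{5}$$

**Proposition 1** (Meindl et al., 2020, Propositions 4 and 5). *If $\|y_j\|\le y_{\max}-\bar\epsilon$, then (2) is feasible. If (2) is feasible and (3) holds, then $\|y_{j+1}\|\le y_{\max}$.*

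For $Q=I$ and $\bar\epsilon=0$, the two statements combine into an induction over the trials. For $\bar\epsilon>0$ they do not.

## 4. Problem Formulation

Signals are normalized by the amplitude of the reference, and the *margin* is
$$h:=y_{\max}-\bar\epsilon-1 .$$
Thus the right-hand side of (2) equals $1+h$.

**Assumption 1.** $\|r\|=1$, $h>0$, and $0<\gamma<1$.

**Assumption 2.** $\|y_0\|\le\beta$ for a given $\beta\in(0,1]$.

**Assumption 3.** Inequality (3) holds whenever $r_j$ is defined.

**Definition 1.** A run of Algorithm 1

- *learns* if (2) is feasible at all trials and $a_j=1$ for all large $j$;
- *stalls* if (2) is feasible at all trials and $a_j\to0$;
- *breaks down* if, at some trial, no $a\in[0,1]$ satisfies (2).

A run that learns eventually follows conventional ILC, so $e_j\to e_\infty$ and $\|e_\infty\|\le\bar\epsilon/(1-\gamma)$. We ask for which margins learning is guaranteed, and whether the outcome can be predicted for the other margins.

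## 5. The Critical Margin

For $\lambda\in[0,\gamma]$, define
$$\bar a(h):=\frac{1-\beta+h}{1-\beta+\gamma(1+\beta)},\qquad F_\lambda(h):=(1+\beta)\big(1-(1-\lambda)\bar a(h)\big).\tag{6}$$
The affine function $h\mapsto\gamma F_\lambda(h)-h$ is strictly decreasing, and its zero is
$$h_\lambda=\frac{\gamma(1+\beta)\big(\gamma(1+\beta)+\lambda(1-\beta)\big)}{1-\beta+\gamma(2-\lambda)(1+\beta)}.\tag{7}$$
The function is negative at $h=\gamma(1+\beta)$, where $\bar a=1$. Hence $0<h_\lambda<\gamma(1+\beta)<2$ and $0<\bar a(h_\lambda)<1$. The *critical margin* is
$$h^*:=h_\gamma=\frac{2\gamma^2(1+\beta)}{1-\beta+\gamma(2-\gamma)(1+\beta)}.\tag{8}$$

We first treat margins above $h^*$.

**Lemma 1.** *Let Assumption 1 hold and let $\gamma\hat\epsilon\le(1-\gamma)h$. If $\gamma\|e_i\|\le h$ at some trial $i$, then $a_j=1$ and $\gamma\|e_j\|\le h$ for all $j\ge i$.*

*Proof.* For $a=1$, (2) reads $\gamma\|e_j\|\le h$. If this holds, then $a_j=1$, and (5) gives $\gamma\|e_{j+1}\|\le\gamma(h+\hat\epsilon)\le h$. ∎

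**Proposition 2.** *Let Assumptions 1–3 hold. If*
$$h\ge h^*+\frac{\gamma\bar\epsilon}{1-\gamma},\tag{9}$$
*then the run learns, and $a_j=1$ for all $j\ge1$.*

*Proof.* We have $\|e_0\|\le1+\beta$. For $j=0$ and $a=\bar a(h^*)$, the left-hand side of (2) is therefore at most
$$(1-a)\beta+a+a\gamma(1+\beta)=1+h^*.$$
So $a_0$ exists and $a_0\ge\bar a(h^*)$. By (5),
$$\gamma\|e_1\|\le\gamma F_\gamma(h^*)+\gamma\bar\epsilon=h^*+\gamma\bar\epsilon\le h.$$
Thus $r_1=r$, and Assumption 3 gives $\hat\epsilon\le\bar\epsilon$. By (9), Lemma 1 applies. ∎

In this regime, the reference is adapted at most once. The next result shows what can happen as soon as $h<h^*$, which is the case $\lambda=\gamma$. Smaller values of $\lambda$ are used in Section 6.

**Proposition 3.** *Let $\gamma\in(0,1)$, $\beta\in(0,1]$, $\lambda\in[0,\gamma]$, $h\in(0,h_\lambda)$, and $\bar\epsilon>0$ be rational, and let $\delta>0$. Set $d=0$ and $y_{\max}=1+h+\bar\epsilon$. For all sufficiently large $N$ and every regular $P\in\mathbb Q^{N\times N}$, there are regular rational matrices $L,Q$ and a rational reference $r$ such that*
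$$\|r\|=1,\quad\|M\|=\gamma,\quad\gamma_2\le\lambda+\delta,\quad\|\bar Q\|_2=1,\quad\|e_\infty\|\le h,$$
*and $\bar Q$ is symmetric positive definite. Moreover, an algorithm assigns to each Turing machine $\mathcal T$ a rational input $u_0$ whose run satisfies Assumptions 1–3 and has the following behavior.*

1. *If $\mathcal T$ accepts, the run learns, and $\|e_j\|\le h/\gamma$ for all large $j$.*
2. *If $\mathcal T$ rejects, the run breaks down.*
3. *If $\mathcal T$ runs forever, the run stalls.*

*In cases 2 and 3, every trial performed has $\|e_j\|>h/\gamma$ and $\|e_j\|\ge F_\lambda(h)-\bar\epsilon$.*

Only $u_0$ depends on the machine. The idea is that, close to the output bound, (2) selects the sample with the least slack. The Q-filter makes each slack a linear function of earlier steps. Together, they evaluate a recurrence in which each term is a minimum of linear forms in the preceding terms. The following lemma, proved in Appendix A, supplies the recurrence.

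**Lemma 2.** *There are an integer $\ell\ge2$ and finitely many monic rational polynomials $q_\nu$ of degree $\ell$, none with a term in $t^{\ell-1}$, with the following property. From a Turing machine $\mathcal T$, one can compute rational numbers $\xi_0,\dots,\xi_{\ell-1}$ such that the sequence determined by*
$$\max_\nu q_\nu[\xi]_j=0,\qquad j\ge0,\tag{10}$$
*satisfies (a)–(c). Here $\tau$ is the first index with $\xi_\tau\le0$, and $\tau=\infty$ if there is none.*

- *(a) $\tau\ge\ell+2$. Also, $|\xi_j|\le3$ for $j\le\tau$, and $|\xi_{j-1}|\le3|\xi_j|$ for $1\le j\le\tau$.*
- *(b) $\tau<\infty$ if and only if $\mathcal T$ rejects, and then $\xi_\tau<0$.*
- *(c) If $\mathcal T$ accepts, then $\inf_j\xi_j>0$. Otherwise, $\sum_{j<\tau}\xi_j\le3\ell$.*

*Proof of Proposition 3.* Fix the positive rational number
$$\theta:=\min\Big\{\frac\beta6,\ \frac{\bar\epsilon}4,\ \frac{(1-\gamma)h}2,\ \frac{\gamma F_\lambda(h)-h}2\Big\}.$$

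**Step 1: interpolation.** Let $k:=\ell+2$ and $\alpha_i:=i/(4k(k+1))$ for $i=1,\dots,k$. These numbers are distinct and positive, and their sum is $1/8$. Put
$$\chi(t):=\prod_{i=1}^k(t-\alpha_i),\qquad\chi_i(t):=\frac{\chi(t)}{t-\alpha_i}.$$
Let $C$ be the set of ordered pairs $n=(\nu,\nu')$, and set $p_n:=tq_\nu+\frac78q_{\nu'}$. Each $p_n$ is monic of degree $k-1$, and its coefficient of $t^{k-2}$ is $7/8$. Since $\nu$ and $\nu'$ vary independently, (10) implies
$$\max_{n\in C}p_n[\xi]_j=0,\qquad j\ge0.\tag{11}$$
Lagrange interpolation gives $p_n=\sum_ig_i(n)\chi_i$ with rational $g_i(n)$. The coefficient of $t^{k-2}$ in $\chi_i$ is $\alpha_i-1/8$. Comparing the two leading coefficients yields
$$\sum_ig_i(n)=1,\qquad\sum_i\alpha_ig_i(n)=1.\tag{12}$$

**Step 2: the system.** We split the samples into three sets $S$, $C$, and $A$. The set $S$ carries the tracking error, the constraint is active on $C$, and $A$ is auxiliary.

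Define vectors $b_1,\dots,b_{k+1}$ that vanish on $S$. On $C$, let $b_i(n):=g_i(n)$ for $i\le k$ and $b_{k+1}(n):=1$. For each pair $i<l$, the set $A$ contains a separate group of $R^2$ samples on which
$$b_i=\frac1R,\qquad b_l=-\frac1R\sum_{n\in C}b_i(n)b_l(n),$$
while the other vectors vanish there. The vectors are then nonzero and mutually orthogonal. Choose the integer $R$ so large that $\sum_{i=1}^{k+1}|b_i(n)|\le\theta$ for all $n\in A$. All remaining samples belong to $S$.

Put $f:=b_{k+1}$ and $c:=b_1+\dots+b_k$, and define
$$\begin{aligned}
\bar Q&:=I-\sum_{i=1}^k(1-\alpha_i)\frac{b_ib_i^T}{b_i^Tb_i},\\
K&:=I+\frac1{|S|}(\gamma c-\lambda\mathbf 1_S)\mathbf 1_S^T,\\
r&:=\mathbf 1_S+(1+h)f-hc .
\end{aligned}\tag{13}$$
The matrix $\bar Q$ is symmetric. It maps $b_i$ to $\alpha_ib_i$ for $i\le k$ and fixes the orthogonal complement of these vectors, which contains $f$ and $\mathbf 1_S$. So it is positive definite with $\|\bar Q\|_2=1$. Since $\det K=1-\lambda$, both $Q:=P^{-1}\bar QP$ and $L:=P^{-1}K$ are regular.

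By (12), the vectors $c$, $\bar Qc$, and $f$ equal $1$ on $C$. They vanish on $S$ and are bounded by $\theta$ on $A$. Using $h<2$ and $(I-\bar Q)c=\sum_{i\le k}(1-\alpha_i)b_i$, we obtain
$$\|c\|=\|r\|=1,\qquad\|(I-\bar Q)c\|\le\theta,\qquad\hat\epsilon\le2\theta\le(1-\gamma)h.\tag{14}$$
In particular, $\|e_\infty\|\le h$ once $\|M\|=\gamma$ is verified. Indeed, $M=(\lambda\mathbf 1_S-\gamma\bar Qc)\mathbf 1_S^T/|S|$, so
$$\|M\|=\gamma,\qquad\gamma_2^2=\lambda^2+\gamma^2\|\bar Qc\|_2^2/|S|.$$
As $\|\bar Qc\|_2$ does not depend on $|S|$, we have $\gamma_2\le\lambda+\delta$ for large $N$.

**Step 3: the encoding.** For a rational scale $\varrho>0$, define
$$w_j:=-\varrho\sum_{i=1}^k\chi_i[\xi]_j\,b_i,\qquad\mu_0:=1-\beta+h,\qquad\mu_{j+1}:=\varrho\,\chi[\xi]_j .$$
Note that $0<\mu_0<2$. On $C$, we have $w_j(n)=-\varrho\,p_n[\xi]_j$. Therefore (11) and the identity $\alpha_i\chi_i=t\chi_i-\chi$ give
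$$\min_{n\in C}w_j(n)=0,\qquad\bar Qw_j=w_{j+1}+\mu_{j+1}c.\tag{15}$$

Let $J:=\tau-k+1\ge1$, which may be infinite. For $1\le j\le J$, Lemma 2(a) bounds the lower-order terms of $\chi[\xi]_{j-1}$ by its leading term:
$$\Big|\frac{\mu_j}{\varrho\,\xi_{j+k-1}}-1\Big|\le\prod_{i=1}^k(1+3\alpha_i)-1\le e^{3/8}-1<\frac12.\tag{16}$$
Thus $\mu_j>0$ for $j<J$, and $\mu_J<0$ if $J$ is finite.

The bounds in Lemma 2 do not depend on $\mathcal T$. We can therefore fix one $\varrho$ such that, for all machines,
$$\begin{aligned}
&\|w_j\|\le\theta,\quad\|\bar Qw_j\|\le\theta,\quad|\mu_j|\le2&&\text{for }0\le j\le J,\\
&\textstyle\sum_{1\le j<J}\mu_j\le\theta^2/2&&\text{unless }\mathcal T\text{ accepts}.
\end{aligned}\tag{17}$$

**Step 4: the run.** Consider outputs of the form
$$y_j=(1-E_j)\mathbf 1_S+(1+h)f-x_j,\qquad x_j=\Omega_j(w_j+\mu_jc),\tag{18}$$
with scalars $E_j\in(0,2]$ and $\Omega_j\in(0,1]$. Define $y_0$ by $E_0=1+\beta$ and $\Omega_0=1$, and let $u_0:=P^{-1}y_0$. This input is rational and computable from $\mathcal T$.

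Suppose that (18) holds at a trial $j\le J$. Then $e_j=E_j\mathbf 1_S+x_j-hc$. Write
$$D_j:=\gamma E_j-h,\qquad m_j:=\min_{n\in C}x_j(n)=\Omega_j\mu_j .$$
We first evaluate the norms in (2).

- Let $j=0$. Then $y_0$ equals $-\beta$ on $S$, lies in $[\beta-\theta,\beta]$ on $C$ with maximum $\beta$, and is bounded by $6\theta\le\beta$ on $A$. Hence $\|e_0\|=1+\beta=E_0$. Also, $D_0>0$.
- Let $j\ge1$. Then $x_j=\Omega_j\bar Qw_{j-1}$, so $\|x_j\|\le\theta$. Hence $y_j\ge1$ on $C$, while $|y_j(n)|\le1$ on $S\cup A$. Outside $S$, the error is bounded by $h+\theta\le h/\gamma$.

In both cases, $\|y_j\|=1+h-m_j$, and $y_j$ takes this value at a sample of $C$, where $r=1=\|r\|$. The triangle inequality is therefore tight:
$$\|y_j+ae_j\|=(1-a)(1+h-m_j)+a,\qquad a\in[0,1].$$
If $D_j\le0$, then $\gamma\|e_j\|\le h$. By (14) and Lemma 1, the run learns. If $D_j>0$, then $\|e_j\|=E_j$, and (2) is equivalent to
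$$aD_j\le(1-a)m_j.\tag{19}$$

Now let $j<J$ and $D_j>0$. Then $m_j>0$, and
$$a_j=\frac{m_j}{m_j+D_j}\in(0,1).\tag{20}$$
By (13), $Ke_j=(1-\lambda)E_j\mathbf 1_S+x_j+D_jc$. Inserting this into (4) and using $a_jD_j=(1-a_j)m_j$, we find that $y_{j+1}$ has the form of the first equation in (18), with
$$E_{j+1}=\big(1-(1-\lambda)a_j\big)E_j,\qquad x_{j+1}=(1-a_j)\bar Q(x_j-m_jc).\tag{21}$$
Since $x_j-m_jc=\Omega_jw_j$, identity (15) gives the second equation in (18), with $\Omega_{j+1}=(1-a_j)\Omega_j$.

By induction, (18) holds up to and including the first trial at which $j=J$ or $D_j\le0$, and forever if there is no such trial. In particular, $a_0=\bar a(h)$, $E_1=F_\lambda(h)$, and $D_1\ge2\theta$.

It remains to check Assumption 3. While (18) holds, (14) and (17) give
$$\|(I-\bar Q)y_j\|\le\|(I-\bar Q)w_j\|+|\mu_j|\,\|(I-\bar Q)c\|\le4\theta\le\bar\epsilon.$$
Also $\|(I-\bar Q)r\|\le2\theta$. Since $r_j$ is a convex combination of $y_j$ and $r$, (3) follows. At all later trials, $r_j=r$.

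**Step 5: the outcomes.** Suppose that $\mathcal T$ does not accept. We claim that
$$E_j\ge E_1-\theta\quad\text{and}\quad D_j\ge\theta\qquad\text{for }1\le j\le J.$$
If this holds for $1\le i<j$, then $a_i\le\mu_i/\theta$ by (20). Hence (17) and (21) give
$$E_1-E_j\le2\sum_{1\le i<j}a_i\le\theta,\qquad D_j\ge D_1-\gamma\theta\ge\theta .$$
This proves the claim and, with it, both lower bounds on $\|e_j\|$.

If $\mathcal T$ rejects, then $J$ is finite and $m_J<0<D_J$. No $a\in[0,1]$ satisfies (19), so the run breaks down. If $\mathcal T$ runs forever, then $J=\infty$ and $a_j\le\mu_j/\theta\to0$, so the run stalls.

Finally, suppose that $\mathcal T$ accepts. Then $J=\infty$, and $\inf_j\mu_j>0$ by (16). Assume that $D_j>0$ for all $j$. Then $E_j>h/\gamma$, and (21) forces $\sum_ja_j<\infty$. Since every $a_j<1$, this implies $\inf_j\Omega_j>0$ and thus $\inf_jm_j>0$. As $D_j\le2$, (20) now gives $\inf_ja_j>0$, a contradiction. So $D_j\le0$ at some trial, and the run learns. ∎

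The limits of prediction follow directly.

**Proposition 4.** *Fix a system from Proposition 3, and consider the rational initial inputs whose runs satisfy Assumptions 1–3.*

1. *No algorithm that halts on all these inputs answers "yes" whenever the run learns and "no" whenever it breaks down. In particular, feasibility at all trials and convergence to $e_\infty$ are both undecidable.*
2. *No computable function of $u_0$, defined on all these inputs, bounds the first trial with $\|e_j\|\le h/\gamma$ for every run that learns. The same holds for the last trial of every run that breaks down.*

*Proof.* An algorithm as in statement 1 would separate the accepting from the rejecting Turing machines. No algorithm that always halts does so, see Rogers (1967, Chapter 7).

For statement 2, note that (2) consists of finitely many linear inequalities in $a$ with rational coefficients. Any finite part of a run can therefore be computed exactly. Given the first bound, one could simulate that many trials and check whether $\|e_j\|\le h/\gamma$ has occurred. By Proposition 3, this would decide whether $\mathcal T$ accepts. The second bound would decide rejection in the same way. ∎

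For $\delta<1-\lambda$, these systems satisfy $\gamma_2<1$ and $\|\bar Q\|_2\le1$. These are the hypotheses under which Meindl et al. (2020, Propositions 6 and 7) derive Euclidean monotonic convergence above a threshold. Their threshold contains the factor $1/(1-\hat\gamma)$, where $\hat\gamma$ is the maximum over $j$ of $\|\bar Q(I-a_jK)\|_2$. In our stalling runs, each of these norms is below one, but their supremum is one, so the formula gives no finite threshold. The error indeed stays above $F_\lambda(h)-\bar\epsilon$, however small $\bar\epsilon$ is.

For rational parameters and under Assumptions 1–3, the results can be collected as follows.

- If $h\ge h^*+\gamma\bar\epsilon/(1-\gamma)$, every system learns, after at most one adaptation.
- If $0<h<h^*$ and $\bar\epsilon>0$, there is a system whose outcome is undecidable and whose learning time has no computable bound.
- The gap between the two regimes vanishes with $\bar\epsilon$. Hence $h^*$ cannot be lowered in the first statement or raised in the second.

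## 6. Numerical Example

Meindl et al. test RAILC on a two-wheeled inverted pendulum robot with $\gamma=0.64$, $\gamma_2=0.5$, and $\|\bar Q\|_2=1$. The reference amplitude is $1.22$ rad and the output bound is $1.31$ rad, so $h+\bar\epsilon\approx0.074$ after normalization.

For every $\beta\in(0,1]$, formulas (7) and (8) give
$$h^*\ge\frac{2\gamma^2}{1+2\gamma-\gamma^2}>0.437,\qquad h_0\ge\frac{\gamma^2}{1+2\gamma}>0.179.$$
Proposition 2 would thus require an output bound above $1.75$ rad. The actual margin is so small that Proposition 3 applies even with $\lambda=0$. In that case, $\gamma_2$ can be made arbitrarily small. Moreover, $M^2=0$, so conventional ILC, which ignores the constraint, reaches its residual error after two updates.

For instance, take $\beta=0.01$, $h=0.07$, and $\bar\epsilon=0.004$. In every constructed run, $a_0\approx0.648$ and $\|e_1\|\approx0.356$. Afterwards, the error either converges to at most $1.2\%$ of the amplitude, or stays above $35\%$ forever, or stays above $35\%$ until (2) becomes infeasible. No algorithm can tell from $u_0$ which case occurs.

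This does not say that the robot itself is a hard instance. It shows that the reported norms and margin do not imply the success seen in the experiment.

## 7. Conclusion

We have determined, up to a term proportional to the filter error bound, the least margin at which $\gamma$ and $\beta$ guarantee that RAILC is feasible and learns. Below this margin, there is no computable necessary and sufficient condition for feasibility and no computable bound on the learning time. Criteria for that range must therefore be conservative, restrict the class of systems, or modify the algorithm.

The construction uses exact arithmetic, long trials, a nonzero initial input, and general lifted matrices $L$ and $Q$. It remains open whether undecidability persists for causal time-invariant $L$ and $Q$, and how hard prediction is at a fixed measurement precision.

## Appendix A. Proof of Lemma 2

A two-counter machine has finitely many states $i$ and two nonnegative integer counters $n_1,n_2$. Let $\sigma=(\sigma_1,\sigma_2)$ with $\sigma_c:=\min\{n_c,1\}$. In one step, the machine moves to a state $\pi(i,\sigma)$ and adds $\Delta_c(i,\sigma)\in\{-1,0,1\}$ to counter $c$. It never decrements a zero counter.

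We use the following theorem of Minsky (1967, Chapter 14), applied to a universal Turing machine. There is one fixed two-counter machine with absorbing states $\mathrm{acc}$ and $\mathrm{rej}$, together with a computable map from Turing machines $\mathcal T$ to initial configurations. It reaches $\mathrm{acc}$ exactly if $\mathcal T$ accepts, and $\mathrm{rej}$ exactly if $\mathcal T$ rejects. By adding idle states, we ensure that neither state occurs at steps $0$ and $1$.

**Registers.** Let $\omega_{\mathrm{acc}}:=1$ and $\omega_i:=1/2$ for all other states. A scale $\kappa$ starts at $1$ and is multiplied by $\omega_i$ at each step taken from state $i$. Encode a configuration by $s_i:=\kappa$ for the current state, $s_i:=0$ for the others, and $v_c:=\kappa2^{-n_c}$. Define
$$z_c:=\min\{\kappa,\,2\kappa-2v_c\},\qquad g_{i\sigma}:=\min\{s_i,\,z_1^{(\sigma_1)},\,z_2^{(\sigma_2)}\},\qquad v_{i\sigma c}:=\min\{g_{i\sigma},v_c\},$$
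where $\sigma$ ranges over $\{0,1\}^2$, $z_c^{(1)}:=z_c$, and $z_c^{(0)}:=\kappa-z_c$.

All these registers lie in $[0,\kappa]$. We have $z_c=0$ if $n_c=0$, and $z_c=\kappa$ otherwise. Hence $g_{i\sigma}=\kappa$ and $v_{i\sigma c}=v_c$ for the current pair $(i,\sigma)$, and both vanish for all other pairs. The next configuration is therefore given by linear forms:
$$\kappa^+=\sum_{i,\sigma}\omega_ig_{i\sigma},\qquad s_l^+=\sum_{\pi(i,\sigma)=l}\omega_ig_{i\sigma},\qquad v_c^+=\sum_{i,\sigma}\omega_i2^{-\Delta_c(i,\sigma)}v_{i\sigma c}.$$

**A periodic recurrence.** For each step, write down the block
$$\kappa,\ \ 3\kappa,\ \ (\kappa+s_i),\ \ (\kappa+v_c),\ \ (\kappa+z_c),\ \ (\kappa+g_{i\sigma}),\ \ (\kappa+v_{i\sigma c}),\ \ \kappa-2s_{\mathrm{rej}},$$
where each bracket lists all values of its indices in a fixed order. Let $G\ge3$ be the block length, and let $\eta_0,\eta_1,\dots$ be the concatenation of the blocks.

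All entries of a block have modulus in $[\kappa,3\kappa]$, and only the second exceeds $2\kappa$. The last entry is $-\kappa$ in state $\mathrm{rej}$ and $\kappa$ otherwise. All other entries are positive. Since $\kappa^+\in\{\kappa/2,\kappa\}$,
$$|\eta_j|\le3,\qquad|\eta_{j-1}|\le3|\eta_j|.\tag{A.1}$$
Let $\tau'\ge3G-1$ be the first index of a negative entry, or $\infty$.

Every register is the difference between an entry and the first entry of the same block. By the formulas above, there are thus functions $\Phi_0,\dots,\Phi_{G-1}$, each a minimum of finitely many rational linear forms, such that
$$\eta_j=\Phi_{j\bmod G}(\eta_{j-1},\dots,\eta_{j-2G}),\qquad j\ge2G.$$

**Removing the period.** Let the integer $\Lambda$ bound the sum of the absolute coefficients of each of these forms. We claim that, for $2G\le j\le\tau'$,
$$\eta_j=\min_{0\le p<G}\Big\{\Phi_p(\eta_{j-1},\dots,\eta_{j-2G})+(12\Lambda+3)\big(3\eta_{j-G-p}-\eta_{j-G-p+1}\big)\Big\}.\tag{A.2}$$
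If $p=j\bmod G$, the index $j-G-p$ starts a block. The last bracket then vanishes, and the term equals $\eta_j$.

Now let $p\ne j\bmod G$. Let $\kappa$ be the scale of the block containing $j$, and let $\kappa'\ge\kappa$ be that of the block containing $j-G-p$. Then $\eta_{j-G-p}\ge\kappa'$ and $\eta_{j-G-p+1}\le2\kappa'$, so the last bracket is at least $\kappa$. The preceding $2G$ entries lie at most two blocks back and have modulus at most $12\kappa$. The term is therefore at least
$$-12\Lambda\kappa+(12\Lambda+3)\kappa=3\kappa\ge\eta_j .$$
This proves (A.2). Its right-hand side is a minimum of finitely many rational linear forms $\sum_{i=1}^{2G}\phi_{\nu i}\eta_{j-i}$, whose coefficients depend neither on $j$ nor on $\mathcal T$.

**Removing the dependence on the latest term.** Let $\ell:=4G$ and
$$q_\nu(t):=t^\ell-\sum_{i=1}^{2G}\phi_{\nu i}\,t^{\ell-2i}.$$
These polynomials are monic and have no term in $t^{\ell-1}$. Set $\xi_{2j}:=\xi_{2j+1}:=\eta_j$ for $j<2G$, which is computable from $\mathcal T$. Under (10), the even and the odd subsequence each follow (A.2). Hence $\xi_{2j}=\xi_{2j+1}=\eta_j$ for all $j\le\tau'$, and $\tau=2\tau'\ge6G-2\ge\ell+2$.

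Property (a) now follows from (A.1), and (b) from the last entry of each block. If $\mathcal T$ accepts, the scale is eventually constant, so $\inf_j\xi_j>0$. Otherwise, the scale at step $t$ is $2^{-t}$, and
$$\sum_{j<\tau}\xi_j\le2\sum_{t\ge0}3G\,2^{-t}=12G=3\ell .$$
This proves (c). ∎
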